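# Optimal Error Rates for Privately Linking Synthetic Relational Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) synthetic relational database can be built by generating each table separately and then privately linking their records. Alim et al. (2024) showed that the linking step can reach eight times the best achievable mean squared error on cross-table marginals, plus a privacy term. Their guarantee concerns fractional relationships and diverges as $\delta\to0$. In this paper, we determine the optimal error of the linking step. We give a polynomial-time algorithm that outputs actual relationships, has leading constant one, and works for every $\delta\ge0$. Under pure DP, its error stays bounded however large the data domain is. We then prove a lower bound that matches our guarantee up to an absolute constant, jointly in the privacy parameters, the database and domain sizes, and the quality of the synthetic tables.

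## 1 Introduction

Sensitive records are seldom kept in one table. Patients are tied to physicians and customers to products, and much of the statistical value of a database lies in these ties. A useful synthetic copy must reproduce them while protecting each record together with all of its relationships.

Alim et al. (2024) proposed a modular solution. Any DP mechanisms generate the individual tables, and a second private algorithm decides which synthetic records to link. Suppose the original database has $m$ relationships and maximum degree $d_{\max}$, and we must choose $M$ relationships among $N$ synthetic pairs. Let $\nu=\epsilon m/d_{\max}$. Let $\mathsf{OPT}$ be the smallest mean squared error on cross-table marginals that the synthetic tables allow without privacy. At constant failure probability, their utility theorem gives

$$\mathsf{mse}\le 8\,\mathsf{OPT}+O\!\left(\frac{\sqrt{\log N\,\log(1/\delta)}}{\nu}\right).\tag{1}$$

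This bound leaves several gaps. First, it does not approach $\mathsf{OPT}$ even with unlimited data. Second, it concerns a weighted bi-adjacency matrix. The accompanying rounding bound is at least of order $\sqrt N/M$ per query, which does not vanish for bounded-degree databases. Third, it says nothing about pure DP. Finally, it has no matching lower bound. We therefore ask:

> *How much error must privacy add when we link two given synthetic tables?*

We answer this question up to absolute constants. Let $\mathcal X$ be the domain of a pair of records and let $L=\log(eN/M)$. Our algorithm outputs exactly $M$ distinct relationships and satisfies (Theorem 5)

$$\mathbb E[\mathsf{mse}]\le \mathsf{OPT}+O\!\left(\frac{\sqrt{L\Lambda}}{\nu}+\frac1M\right),\qquad 
\Lambda\approx\min\Big\{\log\frac\epsilon\delta,\ \log|\mathcal X|,\ ML,\ \nu\sqrt{\mathsf{OPT}}+(\nu^2L)^{1/3}\Big\}.$$

We also show that this rate is optimal, whichever term attains the minimum (Theorem 6).

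The last term of $\Lambda$ describes a regime that, to our knowledge, had not been identified. Under pure DP, with a large domain and a large synthetic database, the optimal excess over $\mathsf{OPT}$ is of order

$$(L/\nu)^{2/3}+\mathsf{OPT}^{1/4}(L/\nu)^{1/2}.$$

Poor synthetic tables therefore raise the cost of privacy itself. Our algorithm adapts to this effect without being told $\mathsf{OPT}$.

### Related Work

The closest work is Alim et al. (2024), whose model, error measure, and relaxed optimization we adopt. We know of no later improvement of (1). Cai et al. (2023) synthesize foreign-key databases with graphical models, and Ghazi et al. (2023) release linear queries over joins. Neither studies the error of linking prescribed tables.

Adding noise and then solving a least-squares problem is the projection mechanism of Nikolov et al. (2013). The argument that gives leading constant one is standard in convex aggregation (Juditsky and Nemirovski, 2000). Liu et al. (2021) compete with the best reweighting of a public dataset in maximum error, and we borrow their observation that such a benchmark can be estimated privately.

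For a single table, the optimal pure-DP rates are now known. Nikolov (2023) settled mean squared error, and Chen et al. (2026) gave another proof. Fitzsimons (2026) settled maximum error, and Zou (2026) attained that rate in time polynomial in the domain size. These results let the output use the whole domain. Running Nikolov's mechanism and projecting onto our feasible set gives root error $\sqrt{\mathsf{OPT}}+O(\sqrt{\log|\mathcal X|/\nu})$. This corresponds to an excess of order $\sqrt{\mathsf{OPT}\log|\mathcal X|/\nu}+\log|\mathcal X|/\nu$, and in general takes time polynomial in $|\mathcal X|$. Our privacy term is at most of the order of the second summand, remains useful when $\log|\mathcal X|\gg\nu$, and is achieved without enumerating $\mathcal X$.

Two of our privacy tools come from this literature. The term $\log|\mathcal X|$ results from applying the sparse Laplace smoothing of Zou (2026) to the Gaussian mechanism. The last two terms of $\Lambda$ build on Lin et al. (2025), who remove $\delta$ by subsampling an output and mixing it with the uniform distribution. Chen et al. (2026) use a related mixing argument, and the subsampling idea goes back to Maurey and to Blum et al. (2013). Our additions are to reduce the cost of each sample from $\log N$ to $L$, to restore feasibility by a second projection, and to tune the sample size to $\mathsf{OPT}$.

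Our lower bound uses the packing principle (Hardt and Talwar, 2010), fingerprinting (Bun et al., 2014, 2017), and row replication (Steinke and Ullman, 2016). Its main new ingredient is a planted family of databases that captures the joint dependence on $\mathsf{OPT}$, $|\mathcal X|$, and $M$ using marginal queries alone.

## 2 Preliminaries and Problem Formulation

We fix notation, recall the privacy model, and state the linking problem. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Relational Databases and Marginals

A database $\mathcal B$ consists of two tables and a bipartite graph of relationships between their records. The records have categorical features and lie in finite domains $\mathcal X_1$ and $\mathcal X_2$. We write $\mathcal X=\mathcal X_1\times\mathcal X_2$ and assume $|\mathcal X|\ge2$. As in Alim et al. (2024), the number of relationships $m$ and the degree bound $d_{\max}$ are public.

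A *cross-table $k$-way workload* is a set of $k$ features that meets both tables. Its queries are the indicators of the joint values of these features. If there are $W$ workloads, let $\phi(z)$ be the vector of all query values at $z\in\mathcal X$, divided by $\sqrt W$. Exactly one query per workload equals one, so $\phi(z)$ is a nonnegative unit vector. We write $a=a(\mathcal B)$ for the average of $\phi$ over the $m$ related pairs.

### 2.2 Differential Privacy

Two databases are *adjacent* if they differ only in the values of one record and in the relationships of that record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$\mathbb P(\mathcal M(\mathcal B)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal B')\in E)+\delta$$

for all adjacent $\mathcal B,\mathcal B'$ and all events $E$. Throughout, $0<\epsilon\le1$, $0\le\delta<1$, and $\nu=\epsilon m/d_{\max}$. Adjacent databases satisfy, for some $h\le d_{\max}$ and $z_t,z_t'\in\mathcal X$,

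$$a-a'=\frac1m\sum_{t=1}^h\big(\phi(z_t)-\phi(z'_t)\big),\qquad\text{and hence}\qquad \|a-a'\|\le\frac{\sqrt2\,\epsilon}{\nu}.\tag{2}$$

### 2.3 Problem Formulation

We are given two synthetic tables with $N$ pairs of records in total, and an integer $1\le M\le N$ (called $m^{\rm syn}$ by Alim et al.). Let $p_j$ be the value of $\phi$ at the $j$-th pair. Define

$$\Omega=\{b\in[0,1]^N:\mathbf 1^Tb=M\},\qquad \theta(b)=\frac1M\sum_jb_jp_j,\qquad L=\log\frac{eN}{M},$$

$$\mathsf{mse}(b)=\|\theta(b)-a\|^2,\qquad \mathsf{OPT}=\min_{b\in\Omega}\mathsf{mse}(b).$$

These are exactly the per-workload error and the benchmark in (1). Any two convex combinations of the vectors $\phi(z)$ have inner product in $[0,1]$ and squared distance at most $2$.

A *linking mechanism* receives $\mathcal B$ and the synthetic tables, and outputs $b\in\Omega\cap\{0,1\}^N$. It must be DP in $\mathcal B$ for every fixed choice of the tables. Our goal is to minimize $\mathbb E[\mathsf{mse}(b)]-\mathsf{OPT}$.

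## 3 Main Results

Our algorithm perturbs the marginals once, fits a weighted bi-adjacency matrix, and rounds it. The noise has scale $\sqrt{\Lambda_i}/\nu$, where $i$ indexes one of four routes to privacy. Route 1 spends $\delta$. The other three give pure DP, by adding a few random records, by randomizing the final output, or by passing through a small sample. The algorithm takes the cheapest route.

**Algorithm 1: Private linking of synthetic tables.**

*Input:* database $\mathcal B$, synthetic tables, number of relationships $M$, budget $(\epsilon,\delta)$.

1. Draw $\xi$ from the Laplace distribution with scale $3/\nu$. Let $\hat r$ be $\sqrt{\mathsf{OPT}}+\xi$ clipped to $[0,\sqrt2]$, and set $T=\lceil \nu\hat r/L+(\nu/L)^{2/3}\rceil$.
2. Set $\Lambda_1=\max\{1,\log(\epsilon/\delta)\}$, $\Lambda_2=\log|\mathcal X|$, $\Lambda_3=2ML$, and $\Lambda_4=TL$, with $\Lambda_1=\infty$ if $\delta=0$. Choose $i$ minimizing $\Lambda_i$, and set $\sigma=12\sqrt{\Lambda_i}/\nu$.
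3. Let $w=\sigma g$ with $g\sim\mathcal N(0,I)$. If $i=2$, add $\sigma\sum_{t=1}^P\zeta_t\phi(Z_t)$ to $w$. Here $P\sim\mathsf{Poisson}(1)$, the $\zeta_t$ are Laplace with scale $1$, and the $Z_t$ are uniform on $\mathcal X$, all independently.
4. Compute $\hat b\in\arg\min_{b\in\Omega}\|\theta(b)-(a+w)\|$.
5. If $i\ne4$, set $\tilde b=\hat b$. If $i=4$, draw $j_1,\dots,j_T$ independently from the distribution $\hat b/M$. With probability $e^{-T}$, replace this tuple by a uniform element of $[N]^T$. Then compute $\tilde b\in\arg\min_{b\in\Omega}\|\theta(b)-\frac1T\sum_tp_{j_t}\|$.
6. Round $\tilde b$ to a binary $b\in\Omega$ as in Section 5. If $i=3$, then with probability $e^{-M}$ replace $b$ by a uniform element of $\Omega\cap\{0,1\}^N$.

*Output:* $b$.

Ties are broken by fixed public rules, and we assume exact real arithmetic. The algorithm solves at most three convex quadratic programs over $\Omega$. It runs in time polynomial in $N$, $m$, and the number of queries.

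**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP. If the synthetic tables are generated with budgets $(\epsilon_1,\delta_1)$ and $(\epsilon_2,\delta_2)$, the whole synthetic database is $(\epsilon_1+\epsilon_2+\epsilon,\ \delta_1+\delta_2+\delta)$-DP.*

*Proof.* See Appendix B.1. ∎

Sections 4 and 5 analyze the individual steps. Section 6 combines them and proves that the result is optimal.

## 4 Analyzing the Relaxed Optimization

The factor $8$ in (1) comes from triangle inequalities, which can be avoided by comparing objective values directly. The constraint $b\le1$ also helps. It spreads every feasible solution over at least $M$ pairs, which turns $\log N$ into $\log(N/M)$.

**Lemma 2.** *Fix $\sigma>0$. For either form of the noise in Step 3, $\mathbb E[\mathsf{mse}(\hat b)]\le\mathsf{OPT}+6\sigma\sqrt L$. If $w=\sigma g$, then with probability at least $1-\beta$,*

$$\mathsf{mse}(\hat b)\le\mathsf{OPT}+4\sigma\sqrt{\log\frac{N}{M\beta}}.$$

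*Proof.* See Appendix B.2. ∎

The estimator in the utility theorem of Alim et al. (2024) is $\hat b$ with Gaussian noise and $\sigma=d_{\max}/(m\sqrt\rho)$, where $\rho$ is their concentrated-DP budget. Their bound is $8\,\mathsf{OPT}+8\sqrt2\,\sigma\sqrt{\log(2N/\beta)}$. Lemma 2 thus improves both terms for their own estimator.

## 5 Unbiased Sampling and Subsampling

We round with the following result of Srinivasan (2001). Given $\tilde b\in\Omega$, one can sample in linear time a binary $b\in\Omega$ with $\mathbb E[b]=\tilde b$ and $\operatorname{Cov}(b_j,b_l)\le0$ for all $j\ne l$. The sampler of Alim et al. (2024) has the same properties. The resulting loss does not depend on $N$.

**Lemma 3.** *For every $\tilde b\in\Omega$, the rounded vector satisfies $\mathbb E[\mathsf{mse}(b)]\le\mathsf{mse}(\tilde b)+1/M$.*

*Proof.* See Appendix B.3. ∎

Step 5 behaves differently. The mean of a small sample is generally infeasible, and projecting it back introduces a bias. This is where $\mathsf{OPT}$ enters the rate.

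**Lemma 4.** *Fix $T\ge1$ and suppose $\mathbb E[\mathsf{mse}(\hat b)]\le\mathsf{OPT}+\eta$. On route 4,*

$$\mathbb E[\mathsf{mse}(\tilde b)]\le\mathsf{OPT}+2\eta+\frac4T+3\sqrt{\frac{\mathsf{OPT}}T}.$$

*Proof.* See Appendix B.4. ∎

## 6 Utility Guarantees

For $H>0$ and $\tau\ge0$, define

$$\Lambda(H,\tau)=\min\Big\{\max\{1,\log(\epsilon/\delta)\},\ \ H,\ \ ML,\ \ \nu\sqrt\tau+(\nu^2L)^{1/3}\Big\}.$$

**Theorem 5.** *For every $k\ge2$, every database, and every pair of synthetic tables, the output of Algorithm 1 satisfies*

$$\mathbb E[\mathsf{mse}(b)]\le\mathsf{OPT}+350\,\frac{\sqrt{L\cdot\Lambda(\log|\mathcal X|,\mathsf{OPT})}}{\nu}+\frac2M.$$

*Proof.* See Appendix B.5. ∎

If $\log|\mathcal X|<L$, the algorithm takes route 1 or 2, and Lemma 2 holds with $O(\log|\mathcal X|)$ in place of $L$ (see Appendix B.2). The privacy term is therefore always $O(\log|\mathcal X|/\nu)$.

The theorem also covers one-to-many relationships. One restricts $\Omega$ to matrices with unit row sums and rounds the rows independently. The proofs are unchanged.

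We now show that Theorem 5 cannot be improved.

**Theorem 6.** *There are absolute constants $c,C_0>0$ with the following property. Let $d_{\max}\le m$, $M$, and $N$ be powers of two, let $\tau\in[0,1]$, and put $\Lambda=\Lambda(H,\tau)$. Assume*

$$N\ge2^{10}M,\qquad \nu\ge L,\qquad H\ge\max\{L,2\log\nu\},\qquad \Lambda\ge C_0\log L.$$

*Then there are domains with $\log|\mathcal X|\le H$ such that the following holds for $k=2$. For every $(\epsilon,\delta)$-DP linking mechanism, there are synthetic tables with $N$ pairs and a database with $m$ relationships and maximum degree $d_{\max}$ for which $\mathsf{OPT}\le\tau$ and*

$$\mathbb E[\mathsf{mse}(b)]\ge\mathsf{OPT}+c\left(\frac{\sqrt{L\Lambda}}{\nu}+\frac1M\right).$$

*Proof.* See Appendix B.6. ∎

In this parameter range, the minimax excess error over instances with $\log|\mathcal X|\le H$ and $\mathsf{OPT}\le\tau$ is thus $\Theta(\sqrt{L\Lambda}/\nu+1/M)$, with no logarithmic gap. The only restriction on $\delta$ is $\delta\le\epsilon L^{-C_0}$. The theorem includes $\tau=0$, where the tables admit a perfect weighted fit.

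## 7 Conclusion and Future Work

We determined the optimal mean squared error of privately linking two synthetic tables under both pure and approximate DP. One efficient algorithm attains it in every regime.

Several questions remain. First, our lower bound concerns the worst domain of a given size and uses $k=2$. Particular schemas admit faster rates, and a schema-by-schema characterization would be useful. Second, we have not optimized constants, and those in the lower bound are large. Finally, we treated the tables as given. Since their quality affects the cost of linking, it is natural to ask how the budget should be divided between the two stages.

## Appendix A. Background on Differential Privacy

We use post-processing, adaptive composition, and the Laplace mechanism (Dwork and Roth, 2014). We also use group privacy. If $\mathcal B$ and $\mathcal B'$ are joined by $r$ adjacent steps, iterating the definition gives

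$$\mathbb P(\mathcal M(\mathcal B)\in E)\le e^{\epsilon r}\big(\mathbb P(\mathcal M(\mathcal B')\in E)+\delta/\epsilon\big).\tag{3}$$

The next three lemmas are forms of known tools, proved here with the constants we need. Put $\epsilon_0=\epsilon/2$.

**Lemma 7** (Gaussian mechanism). *If $\Lambda\ge1$ and $\sigma=12\sqrt\Lambda/\nu$, then $a+\sigma g$ is $(\epsilon_0,\epsilon_0e^{-\Lambda})$-DP.*

*Proof.* Let $\mu=\|a-a'\|/\sigma$, which we may assume is positive. By (2), $\mu\le\epsilon_0/(2\sqrt\Lambda)$. The privacy loss is $Y=\mu^2/2+\mu g_1$ with $g_1$ standard normal. The smallest admissible $\delta$ is

$$\mathbb E(1-e^{\epsilon_0-Y})_+\le\mathbb E(Y-\epsilon_0)_+=\mu\,\mathbb E(g_1-u)_+\le\mu e^{-u^2/2},$$

where $u=\epsilon_0/\mu-\mu/2\ge2\sqrt\Lambda-1/4\ge\sqrt{2\Lambda}$. ∎

**Lemma 8** (Sparse smoothing, after Zou, 2026). *On route 2, $a+w$ is $(\epsilon_0,0)$-DP.*

*Proof.* Fix $z\in\mathcal X$, and put $q=1/|\mathcal X|$ and $u=\sqrt{2\log|\mathcal X|}>1$. The terms with $Z_t=z$ are $\mathsf{Poisson}(q)$ in number and independent of the other terms. Add them to $g$ and take the component along $\phi(z)$. Its density is

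$$f=e^{-q}\sum_{j\ge0}\frac{q^j}{j!}\psi_j,$$

where $\psi_j$ is the standard normal density convolved with $j$ Laplace densities.

We claim that $|f'|\le(1+u)f$. We have $|\psi_0'(x)|=|x|\psi_0(x)$ and $|\psi_j'|\le\psi_j$ for $j\ge1$. By symmetry, it suffices to show that $v\,\psi_0(x)\le uq\,\psi_1(x)$ when $x=1+u+v$ with $v>0$. For such $x$,

$$\psi_1(x)\ge\frac12\int_{-\infty}^xe^{y-x}\psi_0(y)\,dy\ge\frac14e^{1/2-x}.$$

Therefore $\psi_1(x)/\psi_0(x)\ge\frac12e^{(u+v)^2/2}\ge e^{uv}/(2q)\ge uv/q$, which proves the claim.

The rest of $w$ is independent of this component. Hence shifting $w$ by $t\phi(z)$ changes the probability of any event by a factor of at most $e^{(1+u)|t|/\sigma}$. By (2), passing to an adjacent database takes at most $2d_{\max}$ such shifts with $|t|=1/m$. The total privacy loss is at most $4u\epsilon/(\nu\sigma)=\sqrt2\,\epsilon/3\le\epsilon_0$. ∎

**Lemma 9** (Uniform mixing, cf. Lin et al., 2025). *Let $\mathcal A$ be $(\epsilon_0,\epsilon_0\gamma/\Gamma)$-DP. Let $K$ be a Markov kernel into a finite set $O$ with $K(o\mid\cdot)\le\Gamma/|O|$ for all $o$. Sample from $K(\cdot\mid\mathcal A(\mathcal B))$ with probability $1-\gamma$, and uniformly from $O$ otherwise. The result is $(\epsilon_0,0)$-DP.*

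*Proof.* Integrating the DP inequality over the level sets of $K(o\mid\cdot)$ gives

$$\mathbb EK(o\mid\mathcal A(\mathcal B))\le e^{\epsilon_0}\,\mathbb EK(o\mid\mathcal A(\mathcal B'))+\epsilon_0\gamma/|O|.$$

Multiply by $1-\gamma$, add $\gamma/|O|$, and use $1+\epsilon_0\le e^{\epsilon_0}$. ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 1

The quantity $\sqrt{\mathsf{OPT}}$ is the distance from $a$ to the fixed set $\theta(\Omega)$. By (2), its sensitivity is at most $\sqrt2\epsilon/\nu$, so $\hat r$ is $(\epsilon_0,0)$-DP. Fix $\hat r$, which fixes $T$, $i$, and $\sigma$. We check that the remaining steps are $(\epsilon_0,\delta)$-DP.

- Routes 1 and 2 follow from Lemmas 7 and 8.
- On route 3, apply Lemmas 7 and 9 with $O=\Omega\cap\{0,1\}^N$, $\Gamma=\binom NM\le e^{ML}$, and $\gamma=e^{-M}$. Then $\gamma/\Gamma\ge e^{-\Lambda_3}$.
- On route 4, the constraint $\hat b\le1$ gives each sampled tuple probability at most $M^{-T}$. Apply Lemmas 7 and 9 with $O=[N]^T$, $\Gamma=(N/M)^T$, and $\gamma=e^{-T}$. Then $\gamma/\Gamma=e^{-\Lambda_4}$. The output depends on the data only through the tuple.

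Both claims now follow by composition. ∎

### B.2 Proof of Lemma 2

Let $\theta^*\in\theta(\Omega)$ attain $\mathsf{OPT}$, and write $\hat\theta=\theta(\hat b)$. Expanding $\|\hat\theta-a-w\|^2\le\|\theta^*-a-w\|^2$ gives

$$\mathsf{mse}(\hat b)\le\mathsf{OPT}+2\langle w,\hat\theta-\theta^*\rangle.\tag{4}$$

Let $G=\max_{b\in\Omega}\langle g,\theta(b)-\theta^*\rangle$. For $t>0$, convexity and $b_j\le1$ give

$$e^{tG}\le\frac1M\sum_{j=1}^Ne^{t\langle g,\,p_j-\theta^*\rangle}.$$

Since $\|p_j-\theta^*\|^2\le2$, we get $\mathbb Ee^{tG}\le(N/M)e^{t^2}$. Optimizing over $t$ yields $\mathbb EG\le2\sqrt L$ and $\mathbb P(G>x)\le(N/M)e^{-x^2/4}$. With (4), the latter gives the high-probability bound.

On route 2, the extra noise contributes at most $2\sigma\sum_t|\zeta_t|$ to (4), which has mean $2\sigma$. The expected excess is therefore at most $4\sigma\sqrt L+2\sigma\le6\sigma\sqrt L$.

We also have $G\le\max_{z\in\mathcal X}\langle g,\phi(z)-\theta^*\rangle$, so $\mathbb EG\le2\sqrt{\log|\mathcal X|}$. This justifies the remark after Theorem 5. ∎

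### B.3 Proof of Lemma 3

By unbiasedness,

$$\mathbb E[\mathsf{mse}(b)]-\mathsf{mse}(\tilde b)=\frac1{M^2}\sum_{j,l}\operatorname{Cov}(b_j,b_l)\langle p_j,p_l\rangle.$$

The off-diagonal terms are nonpositive because $\langle p_j,p_l\rangle\ge0$. The diagonal terms sum to at most $\sum_j\tilde b_j=M$. ∎

### B.4 Proof of Lemma 4

Let $\bar\theta=\frac1T\sum_tp_{j_t}$ and condition on $\hat b$. Unless the tuple is replaced, $\bar\theta$ averages $T$ independent unit vectors with mean $\theta(\hat b)$. Hence

$$\mathbb E\|\bar\theta-\theta(\hat b)\|^2\le1/T+2e^{-T}\le2/T.$$

Projection onto the convex set $\theta(\Omega)$ is nonexpansive and fixes $\theta(\hat b)$. So $\mathbb E\|\theta(\tilde b)-\theta(\hat b)\|^2\le2/T$ as well. By Minkowski's inequality,

$$\mathbb E[\mathsf{mse}(\tilde b)]\le\Big(\sqrt{\mathsf{OPT}+\eta}+\sqrt{2/T}\Big)^2\le\mathsf{OPT}+\eta+\frac2T+2\sqrt{\frac{2\,\mathsf{OPT}}T}+2\sqrt{\frac{2\eta}T}.$$

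The last term is at most $\eta+2/T$. ∎

### B.5 Proof of Theorem 5

Condition on $\xi$ and put $R_i=\sqrt{L\Lambda_i}/\nu$. Lemma 2 gives $\mathbb E[\mathsf{mse}(\hat b)\mid\xi]\le\mathsf{OPT}+72R_i$.

On route 4 we have $R_4=L\sqrt T/\nu$. The inequality $T\ge(\nu/L)^{2/3}$ gives $1/T\le R_4$, and $T\ge\nu\hat r/L$ gives $\hat r/\sqrt T\le R_4$. Also $|\hat r-\sqrt{\mathsf{OPT}}|\le|\xi|$. Lemma 4 then bounds the excess of $\tilde b$ by $151R_4+3|\xi|$.

Rounding adds at most $1/M$ by Lemma 3. The replacement on route 3 adds at most $2e^{-M}\le1/M$. Since $\mathbb E|\xi|=3/\nu$,

$$\mathbb E[\mathsf{mse}(b)]\le\mathsf{OPT}+\frac{151\sqrt L}{\nu}\,\mathbb E\sqrt{\min_i\Lambda_i}+\frac9\nu+\frac2M.\tag{5}$$

Write $\Lambda=\Lambda(\log|\mathcal X|,\mathsf{OPT})$. If one of its first three terms attains the minimum, then $\min_i\Lambda_i\le2\Lambda$. Suppose instead that the fourth does. If $L>\nu$, then $\sqrt{L\Lambda}/\nu>1$ and the theorem follows from $\mathsf{mse}\le2$. If $L\le\nu$, then $1\le L\le(\nu^2L)^{1/3}$, so

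$$\mathbb E\Lambda_4\le\nu\sqrt{\mathsf{OPT}}+3+(\nu^2L)^{1/3}+L\le5\Lambda.$$

In every nontrivial case, $\mathbb E\sqrt{\min_i\Lambda_i}\le\sqrt{5\Lambda}$ and $L\Lambda\ge\log2$. Substituting into (5) finishes the proof, since $151\sqrt5+9/\sqrt{\log2}<350$. ∎

### B.6 Proof of Theorem 6

Put $n=m/d_{\max}$, so that $\nu=\epsilon n$, and let $R=\sqrt{L\Lambda}/\nu$. Take $C_1=2^{38}$ and $C_0=2^{80}$. The hypotheses imply

$$\Lambda\le2\nu,\qquad R\le\sqrt2,\qquad C_1/R\le\nu/4,\qquad \delta/\epsilon\le e^{-\Lambda},\qquad 7\le L\le2\log_2(N/M).$$

**A common form for the instances.** We take $\mathcal X_1=\{\pm1\}^d$ and give the second table one feature with values in $\{0,1,\dots,s\}$. In each case below, $s\le\nu/2$ is a power of two and $d\log2\le H/2$. Hence $\log|\mathcal X|\le H$.

The first real table has $n$ records, split into $s$ equal groups. Each record of group $y\in[s]$ is related to its own $d_{\max}$ records of the second table, all with value $y$. The second synthetic table has one record of each value $1,\dots,s$. We pad it with records of value $0$ until there are $N$ pairs.

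Let $\pi_y$ be the fraction of relationships with value $y$. Let $\mu_y\in\mathbb R^d$ be the sum of their first-table records, divided by the total number of relationships. The two cells of workload $l$ with value $y$ are $(\pi_y\pm\mu_{y,l})/2$. With the same notation for the synthetic database,

$$\mathsf{mse}=\frac12\sum_{y=0}^s\Big[(\pi_y^{\rm syn}-\pi_y)^2+\frac1d\|\mu_y^{\rm syn}-\mu_y\|^2\Big].\tag{6}$$

We prove a bound of order $1/M$ when $M\le C_1/R$, and of order $R$ otherwise. This suffices. In Cases 2 and 3 we bound the average excess over random instances, each of which has $\mathsf{OPT}\le\tau$.

#### Case 1: $M\le C_1/R$

Take $d=1$ and $s=2M$. All first-table records equal $+1$, and the first synthetic table has a single record. Weight $1/2$ on each of the values $1,\dots,s$ shows that $\mathsf{OPT}=0$. A binary output has $\pi_y^{\rm syn}\in\{0,2/s\}$ for $y\in[s]$, whereas $\pi_y=1/s$. By (6), $\mathsf{mse}\ge1/(4M)$.

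#### Case 2: $M>C_1/R$ and $\Lambda\ge L$

Each group will hide one choice among $J$ vectors in each of $D$ blocks. We show that an accurate output must recover many of these choices, and that a private one cannot.

**Parameters.** Let $\ell=\max\{10,\lfloor L/2^{25}\rfloor\}$ and $J=2^\ell$. Then $L/2^{26}\le\ell\le\Lambda/2^{25}$ and $J\le N/M$. Let $D$ be the largest power of four not exceeding $\min\{\Lambda/(2^{11}\ell),M\}$. Using $\Lambda\le ML$, we get

$$D\ge2^{14},\qquad \Lambda/2^{28}\le\ell D\le\Lambda/2^{11}.$$

Let $\omega\ge2$ be the largest power of two not exceeding $\ell\sqrt D/(600\epsilon)$. Then

$$\frac\omega n\ge\frac{\ell\sqrt D}{1200\,\nu}\ge\frac R{C_1}.\tag{7}$$

Set

$$d=1152\,\ell D,\qquad r=6\omega\sqrt D,\qquad s=\max\Big\{1,\frac n{\omega D}\Big\},\qquad \lambda=\frac{\omega sD}n\ge1.$$

By (7), $sD\le M$ and $s\le\nu/4$. Also $\epsilon r\le\ell D/100\le\nu$, so $r\le\min\{n,\omega D\}=n/s$.

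**The instance.** Start with independent uniform vectors $x_{ij}\in\{\pm1\}^d$ for $(i,j)\in[D]\times[J]$, and an independent uniform $S\in[J]^D$. Put $u(S)=\sum_ix_{i,S_i}$. The *planted law* of $(x,S)$ is obtained by conditioning on $\|u(S)\|_\infty\le6\sqrt D$. By Hoeffding's inequality, this event has probability at least

$$(1-2e^{-18})^d\ge e^{-\ell D/100}.\tag{8}$$

Draw $x$ from its planted marginal. Given $x$, draw $S_1,\dots,S_s$ independently from the planted conditional law, and write $u_y=u(S_y)$.

In group $y$, choose the first $r$ records, as a function of $u_y$, so that they sum to $\omega u_y$. This is possible because $r$ is even and every entry of $\omega u_y$ is even and at most $r$ in absolute value. The remaining records, which are even in number, are fixed and sum to zero. Thus $\pi_y=1/s$ and $\mu_y=\lambda u_y/(sD)$.

The first synthetic table has $M/(sD)$ copies of each $x_{ij}$. The second then has $sN/(MJ)\ge s$ records, as required. Given an output, let $\alpha^y_{ij}\in[0,1]$ be the fraction of copies of $x_{ij}$ linked to value $y$. Write

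$$|\alpha^y|=\sum_{i,j}\alpha^y_{ij},\qquad \alpha^y(S)=\sum_i\alpha^y_{i,S_i},\qquad t_y=\sum_{i,j}\alpha^y_{ij}x_{ij}.$$

Then $\sum_{y=1}^s|\alpha^y|\le sD$ and $\mu^{\rm syn}_y=t_y/(sD)$.

**The benchmark.** Consider the solution that links each $y$ to all copies of the vectors selected by $S_y$. It has $M$ relationships, $\pi_y^{\rm syn}=1/s$, and $t_y=u_y$. By (6),

$$\mathsf{OPT}\le\frac{(\lambda-1)^2}{2ds^2D^2}\sum_y\|u_y\|^2\le\frac{18(\lambda-1)^2}{sD}.\tag{9}$$

If $\lambda=1$, then $\mathsf{OPT}=0$. Otherwise $s=1$ and $\omega D>n$, so $\ell D^{3/2}>600\nu$. This gives $(\ell D)^3>600^2\nu^2\ell\ge\nu^2L/512$, and hence $(\nu^2L)^{1/3}\le8\ell D\le\Lambda/2$. The definition of $\Lambda$ then forces $\Lambda\le2\nu\sqrt\tau$. Therefore

$$\mathsf{OPT}\le\frac{18\omega^2D}{n^2}\le18\Big(\frac{\ell D}{600\nu}\Big)^2\le\tau.$$

Subtracting the first bound in (9) from (6), we also obtain

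$$\mathsf{mse}-\mathsf{OPT}\ge\frac1{2ds^2D^2}\sum_{y=1}^s\Big[\|u_y-t_y\|^2+2(\lambda-1)\langle u_y-t_y,u_y\rangle\Big].\tag{10}$$

**Privacy limits the overlap with $S_y$.** Fix $\alpha\in[0,1]^{D\times J}$ and let $S$ be uniform. Since $J^v\le1+Jv$ on $[0,1]$,

$$\mathbb E\,J^{\alpha(S)}\le\prod_i\Big(1+\sum_j\alpha_{ij}\Big)\le e^{|\alpha|}.$$

So the event $E=\{\alpha(S)\log J\ge|\alpha|+\ell D/10\}$ has probability at most $e^{-\ell D/10}$.

Now run the mechanism with the first $r$ records of group $y$ replaced by fixed values. Given $x$, its output is independent of $S_y$. By (8), the law of $(x,S_y)$ is pointwise at most $e^{\ell D/100}$ times the uniform law. In this modified run, $(\alpha^y,S_y)$ therefore satisfies $E$ with probability at most $e^{-0.09\ell D}$. Applying (3) to each fixed instance and averaging, the probability in the true run is at most

$$e^{\ell D/100}\big(e^{-0.09\ell D}+e^{-\ell D}\big)\le0.001.$$

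Since $\alpha^y(S_y)\le D$ and $\ell\ge10$,

$$\frac1s\sum_y\mathbb E\,\alpha^y(S_y)\le\frac{D+\ell D/10}{\ell\log2}+0.001D\le0.29D.\tag{11}$$

**Small overlap implies small correlation.** Fix $y$ and condition on $S_y$ alone. The $d$ coordinate columns of the selected vectors are independent. Each consists of $D$ uniform signs conditioned on their sum $U$ satisfying $|U|\le6\sqrt D$. The unselected vectors are uniform and independent of the selected ones.

Before conditioning, $U$ has second moment $D$ and fourth moment at most $3D^2$. After conditioning, we therefore have

$$\frac{11}{12}D=D-\frac{3D^2}{36D}\le\mathbb EU^2=\frac1d\,\mathbb E\|u_y\|^2\le D.\tag{12}$$

Let $v_{ij}=\langle x_{ij},u_y\rangle/d$. For a selected pair, symmetry gives $\mathbb Ev_{ij}=\mathbb EU^2/D\le1$, and $\operatorname{Var}(v_{ij})\le D/d$. Hence $\mathbb E(v_{ij}-1)_+\le\sqrt{D/d}\le0.01$.

For an unselected pair, $\|u_y\|^2\le36Dd$ gives $\mathbb Ee^{tv_{ij}}\le e^{t^2/(64\ell)}$. Using $v_+\le e^{tv}/t$ with $t=8\ell$, we get

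$$\mathbb E\big(v_{ij}-\tfrac14\big)_+\le\frac{e^{-\ell}}{8\ell}\le\frac1{80J}.$$

Because $0\le\alpha^y_{ij}\le1$, every outcome satisfies

$$\frac1d\langle t_y,u_y\rangle\le\alpha^y(S_y)+\frac{|\alpha^y|}4+\sum_{\rm selected}(v_{ij}-1)_++\sum_{\rm unselected}\big(v_{ij}-\tfrac14\big)_+.$$

Take expectations and average over $y$. By (11), the right side is then at most $(0.29+0.25+0.03)D\le7D/12$. With (12), this yields

$$\frac1{sd}\sum_y\mathbb E\langle u_y-t_y,u_y\rangle\ge\frac D3,\qquad\text{and so}\qquad \frac1{sd}\sum_y\mathbb E\|u_y-t_y\|^2\ge\frac D9$$

by the Cauchy–Schwarz inequality. Substituting into (10) and using (7),

$$\mathbb E[\mathsf{mse}-\mathsf{OPT}]\ge\frac1{2sD}\Big(\frac19+\frac{2(\lambda-1)}3\Big)\ge\frac\lambda{18sD}=\frac\omega{18n}\ge\frac R{18C_1}.$$

#### Case 3: $M>C_1/R$ and $\Lambda<L$

Here we apply the standard fingerprinting argument, with replicated rows, inside each group.

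**The instance.** Let $d=\lfloor L/2\rfloor\ge L/3$ and $\Lambda'=\Lambda/2^{14}\ge\max\{4,\log d\}$. Let $\kappa$ and $\omega$ be the largest powers of two not exceeding $\sqrt{d/\Lambda'}/72$ and $\Lambda'/(2\epsilon)$, respectively. Both are at least $1$, and

$$\frac R{C_1}\le\frac{\sqrt{d\Lambda'}}{576\,\nu}\le\frac{\kappa\omega}n\le1.$$

Set $s=n/(\kappa\omega)\le C_1/R<M$. Independently for each group, draw $\vartheta$ uniformly from $[-1,1]^d$. Then draw $x_1,\dots,x_\kappa\in\{\pm1\}^d$ with independent coordinates and mean $\vartheta$, and include each $\omega$ times. Let $\bar x$ be their average.

The first synthetic table has $M/s$ copies of every point of $\{\pm1\}^d$. Since $2^d\le N/M$, the second has at least $s$ records. Link each copy of a point to value $y$ with weight equal to that point's frequency in group $y$. This matches all marginals, so $\mathsf{OPT}=0$.

**Privacy limits the correlation with each record.** Fix a group $y$. Let $f$ be $s\mu^{\rm syn}_y$ clipped to $[-1,1]^d$, and let $Y_i=\langle f,x_i-\vartheta\rangle\le2d$. If the $\omega$ copies of $x_i$ are replaced by a fixed record, the output is independent of $x_i$ given $\vartheta$. Hoeffding's inequality and (3) then give, for the true run,

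$$\mathbb P\big(Y_i>\sqrt{2d\Lambda'}\big)\le e^{\Lambda'/2}\big(e^{-\Lambda'}+\delta/\epsilon\big)\le2/\sqrt d.$$

Hence $\mathbb EY_i\le\sqrt{2d\Lambda'}+4\sqrt d\le4\sqrt{d\Lambda'}$.

**Small correlation implies large error.** Fix a coordinate $l$ and let $F(\vartheta_l)=\mathbb E[f_l\mid\vartheta_l]$, which is a polynomial. Differentiating the likelihood gives

$$\mathbb E\Big[f_l\sum_i(x_{il}-\vartheta_l)\ \Big|\ \vartheta_l\Big]=(1-\vartheta_l^2)F'(\vartheta_l).$$

By integration by parts, the mean of the right side is $2\,\mathbb E[\vartheta_lf_l]$. The posterior mean of $\vartheta_l$ given the database is $\kappa\bar x_l/(\kappa+2)$. Summing over $l$, we obtain

$$\mathbb E\langle f,\bar x\rangle=\frac{\kappa+2}{2\kappa}\sum_i\mathbb EY_i\le6\kappa\sqrt{d\Lambda'}\le\frac d{12}.$$

Since $\mathbb E\|\bar x\|^2\ge\mathbb E\|\vartheta\|^2=d/3$, it follows that $\mathbb E\|f-\bar x\|^2\ge d/6$. Clipping cannot increase the distance to $\bar x=s\mu_y$. Summing (6) over the groups gives

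$$\mathbb E[\mathsf{mse}]\ge\frac1{12s}\ge\frac R{12C_1},$$

which completes the proof. ∎
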